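\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\sY}{\mathsf Y}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\sI}{\mathsf I}
\newcommand{\sE}{\mathsf E}
\newcommand{\Cells}{\mathrm{Cells}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pos}{pos}
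\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\smax}{smax}

\title{Three Smiles Break Lipschitz Arbitrage Repair:\\
A Sharp Stability Dichotomy in the Uniform Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A certifiably arbitrage-free operator turns raw option quotes into prices generated by a martingale. We ask whether it can do so \emph{stably}. The market consists of European calls, at finitely many maturities, on finitely many bounded underlyings whose returns are pairwise non-proportional linear combinations of common asset returns. Errors are measured in the uniform norm. If the underlyings are linearly independent, a nearest arbitrage-free correction can be chosen $2$-Lipschitz.

We prove that in \emph{every} other such market, the smallest being two stocks and their index, stability is lost at one universal rate. Among corrections whose error is within a fixed factor $A>1$ of the least possible, the best Lipschitz constant on a strike grid of mesh $1/n$ is $n^{1/2+o(1)}$, and on a continuum of strikes the supremum of the attainable H\"older exponents is $4/5$. On a continuum of strikes no correction that fixes arbitrage-free prices is Lipschitz, whatever its accuracy. The lower bounds are worst-case and hold for arbitrary maps, so they apply to certified neural architectures as well as to post-processing. The proof writes a fast Hadamard transform into the index smile and lays it out with Behrend's construction from additive combinatorics.
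\end{abstract}

\section{Stable Arbitrage-Free Operators}

Quoted option prices, and prices predicted by a model, often violate no-arbitrage by small amounts. There are two remedies. One can \emph{repair} the prices afterwards, e.g.\ by a linear program~\cite{CRW,SANOS}. Or one can learn the map from inputs to prices, e.g.~\cite{WJG}, and \emph{certify} it by an architecture whose outputs are always arbitrage-free. Kratsios, Limmer, Buehler, Horvath and Saqur~\cite{AFNO} recently gave a universal architecture of the second kind for one underlying, the AFNO. They argue for it by showing that a nearest arbitrage-free surface need not exist~\cite[Theorem~5.1]{AFNO}.

In their counterexample mass escapes to infinite strikes. For bounded underlyings this cannot happen, and nearest corrections exist. What then matters is how the correction depends on the quotes. If every quote moves by at most one tick, by how many ticks can a corrected price move? This is the Lipschitz constant in the uniform norm. For a differentiable correction it is the largest gross notional needed to hedge one corrected price, to first order, with the quoted options. Empirically, different repair rules give materially different hedges~\cite{Zhong}. We ask what the \emph{best} rule can achieve.

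The answer depends on which underlyings are quoted together. The smile of an index or a spread must be consistent with the smiles of its constituents, cf.~\cite{Piterbarg,Guyon}. Such problems are computationally hard when there are many assets~\cite{BP,dAEG}. The obstruction found here is geometric. It appears with two assets and one maturity, and no amount of computation removes it.

\subsection{Contributions}

We work with finitely many bounded underlyings, no two proportional, at finitely many maturities, in the uniform norm. Call a correction \emph{accurate} if it moves the quotes by at most a fixed multiple $A>1$ of their distance to the arbitrage-free set. The optimal stability of accurate corrections is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Quoted underlyings & Lipschitz constant, mesh $1/n$ & Critical H\"older exponent, all strikes\\
\hline
linearly independent & at most $2$ & $1$\\
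linearly dependent & $n^{1/2+o(1)}$ & $4/5$\\
\hline
\end{tabular}
\end{center}

\subsubsection{Primary Contribution}

The main result is the lower bound in the second row (Theorem~\ref{thm:lower}). It holds for every linearly dependent family, however many further smiles are quoted beside the dependent ones. The same argument gives a polynomial lower bound on the Lipschitz constant of any certified operator that approximately reproduces arbitrage-free inputs (Corollary~\ref{cor:any}). We know of no earlier lower bound on the stability of all arbitrage repair rules in such a market.

\paragraph{Why this is challenging.}
The classical way to rule out a Lipschitz retraction onto a \emph{subspace} is to average its derivative into a linear projection~\cite{Lindenstrauss}, and Hadamard matrices give subspaces with no good projection~\cite{Sobczyk}; see~\cite{Medina} for retractions onto compact convex sets. We use both ideas. No-arbitrage, however, consists of inequalities, and a repair can create slack by slightly smoothing the model. One needs constraints that survive this. To reach the sharp exponent, one must also fit $n^{1-o(1)}$ interacting constraints into $O(n)$ strikes, although any value of one constituent might be coupled with any value of the other. Behrend's construction~\cite{Behrend,RS} lets us prescribe which couplings occur at a subpolynomial cost.

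\subsubsection{Secondary Contributions}

We construct accurate corrections that match the lower bounds up to subpolynomial factors (Theorem~\ref{thm:upper}). Bounds by the square root of an entropy are familiar from Lipschitz extension theory, cf.\ Lee and Naor~\cite{LeeNaor} and, for $L_p$ with $p>2$, Naor and Ren~\cite{NaorRen}, who also use induction on scales. We give a direct argument, based on Maurey's sampling method~\cite{Pisier}, which allows every $A>1$. The first row of the table (Theorem~\ref{thm:indep}) adapts the classical use of convex envelopes in uniform approximation, cf.~\cite{Ubhaya}.

\paragraph{Why this is important.}
In this setting, the attainable stability does not depend on whether no-arbitrage is imposed by post-processing or by the architecture. For single names, post-processing certifies any predictor without increasing its uniform error against arbitrage-free targets or its Lipschitz constant. Once their index is quoted as well, no method can do this.

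\subsection{Organization of the Paper}
Section~\ref{s:prelim} defines the market. Section~\ref{s:frame} constructs a repair for general markets. Sections~\ref{s:pos} and~\ref{s:neg} state the positive and the negative results. All proofs are in Appendix~\ref{s:proofs}.

\section{Preliminaries}\label{s:prelim}

\subsection{Input Spaces: Arrays of Quotes}

Fix a non-empty finite set $W\subset\R^d\setminus\{0\}$ of pairwise non-parallel vectors, a non-empty finite set $\mathcal T\subset(0,\infty)$ of maturities, and an integer $B\ge2$. Each $w\in W$ lists the exposures of one underlying to the returns of $d$ assets. The strike sets are
\[
\cK_n=\{j/n:0\le j\le Bn\}\quad(2\le n<\infty),\qquad \cK_\infty=[0,B].
\]
Let $\cX_n$ be the space of continuous real functions on $W\times\mathcal T\times\cK_n$, with the uniform norm $\|\cdot\|$. We call $f(w,T,\cdot)$ a \emph{smile} of $f$; it is quoted in prices.

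\subsection{Output Spaces: Jointly Arbitrage-Free Call Prices}

\begin{definition}[Arbitrage-Free Prices]
A \emph{model} is an $\R^d$-valued martingale $(X_T)_{T\in\{0\}\cup\mathcal T}$ with $X_0=0$ such that each underlying $S_T^w=1+w\cdot X_T$, $w\in W$, takes values in $[0,B]$. The set $\cC_n\subset\cX_n$ consists of the arrays $C(w,T,K)=\E[(S^w_T-K)^+]$ generated by models.
\end{definition}

Projecting $X$ onto the span of $W$ makes it uniformly bounded. Such martingale laws form a weakly compact convex set, so $\cC_n$ is compact and convex. Its elements take values in $[0,1]$ and are convex and $1$-Lipschitz in $K$. We write $\dist(f)$ for the distance from $f$ to $\cC_n$, and $\cN_\eta=\{f\in\cX_n:\dist(f)\le\eta\}$.

\begin{example}
Single names, $W=\{e_1,\dots,e_d\}$, are linearly independent. Adding any index or spread makes $W$ dependent. The smallest example is $W=\{e_1,e_2,(e_1+e_2)/2\}$.
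\end{example}

\begin{definition}[Certified Operators and Repairs]
A map is \emph{certified} if it takes values in $\cC_n$. A \emph{repair} is a map $\Pi:\cX_n\to\cC_n$ that fixes every point of $\cC_n$. It is \emph{$A$-accurate} if $\|\Pi f-f\|\le A\dist(f)$ for all $f$.
\end{definition}

\section{The Multiscale Repair Framework}\label{s:frame}

Fix $\kappa\in(0,1/32]$ and a noise level $\eta>0$, and put $\nu=2+\min\{n,\eta^{-1/2}\}$. The first two phases build a certified operator $\Phi_\eta$ for this noise level. The third combines all noise levels.

\subsection{Phase 1: Entropic Selection}

Split $W\times\mathcal T\times\cK_n$ into $m\lesssim\min\{n,1+1/\eta\}\le\nu^2$ pieces $U_i$, each lying in one smile and having strikes within $\kappa\eta$ of each other. Pick $u_i\in U_i$ and define vectors in $\R^{2m}$ by
\[
\mathcal Ef=\Big(\sup_{U_i}f,\ \sup_{U_i}(-f)\Big)_{i\le m},\qquad
\mathcal SC=\big(C(u_i),-C(u_i)\big)_{i\le m}.
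\]
For $C\in\cC_n$, the largest entry of $\mathcal Ef-\mathcal SC$ is within $\kappa\eta$ of $\|f-C\|$.

For $r\ge2\eta$ fix a maximal $\kappa r$-separated subset of $\cC_n$. For $z\in\cC_n$, let $\mathcal G_r(z)$ consist of its elements within $3r$ of $z$. Then $\log|\mathcal G_r(z)|\le C_0\nu$ for a constant $C_0$. Indeed, a volume comparison gives the bound $O(n)$, and the $1$-Lipschitz convex functions from $[0,B]$ to $[0,1]$ have a uniform $s$-net of log-cardinality $O(1+s^{-1/2})$~\cite{Bronshtein}.

Put $s=\kappa r/\log(2m)$ and $\smax(v)=s\log\sum_ie^{v_i/s}$. Let $p_r(f,z)$ be the unique probability vector on $\mathcal G_r(z)$ that minimizes
\begin{equation}\label{eq:obj}
\smax\big(\mathcal Ef-\mathcal S\bar C_p\big)+\frac{\kappa r}{C_0\nu}\sum_Cp_C\log p_C,
\qquad\text{where } \bar C_p=\sum_Cp_C\,C .
\end{equation}

\subsection{Phase 2: Resampling Across Scales}

Choose an integer $l_*\ge0$ with $2^{l_*+1}\eta\ge1+\eta$, put $r_l=2^{l_*+1-l}\eta$, and fix $z_0\in\cC_n$. For $l=0,\dots,l_*$, let $z_{l+1}$ be the average of $q_l$ independent draws from $p_{r_l}(f,z_l)$. Here $q_l\lesssim(l_*-l+1)\log(2m)$ is chosen so that
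\begin{equation}\label{eq:q}
2m\,e^{-q_l\kappa^2/18}\le\kappa\,8^{-(l_*-l)}/100 .
\end{equation}
Set $\Phi_\eta f=\E[z_{l_*+1}]$. This is a finite convex combination of elements of $\cC_n$, so $\Phi_\eta$ is certified.

\subsection{Phase 3: Gluing the Noise Levels}

The functions $\chi_j(t)=(1-|\log_2(1/t)-j-2|)^+$, $j\in\mathbb Z$, sum to one on $(0,\infty)$. Put $\Pi f=f$ on $\cC_n$, and elsewhere
\begin{equation}\label{eq:glue}
\Pi f=\sum_j\chi_j(\dist(f))\,\Phi_{2^{-j}}f .
\end{equation}

\section{Positive Results: Stable Repairs}\label{s:pos}

\begin{theorem}[Independent Underlyings]\label{thm:indep}
Let $W$ be linearly independent and $n\le\infty$. There is a $1$-Lipschitz repair, and there is a $2$-Lipschitz repair that is $1$-accurate, i.e.\ selects a nearest point of $\cC_n$.
\end{theorem}

\begin{theorem}[Arbitrary Underlyings]\label{thm:upper}
For every $A>1$ there is $C_1=C_1(W,\mathcal T,B,A)$ with the following properties.
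\begin{enumerate}
\item[(i)] \textbf{Finitely many strikes:} for $n<\infty$, some $A$-accurate repair has $\Lip(\Pi)\le C_1\sqrt n\log n$.
\item[(ii)] \textbf{All strikes:} for $n=\infty$, some $A$-accurate repair satisfies $\|\Pi f-\Pi f'\|\le C_1t^{4/5}\log(1/t)$ whenever $0<t=\|f-f'\|\le1/2$. It is therefore $\alpha$-H\"older for every $\alpha<4/5$.
\item[(iii)] \textbf{Known noise level:} for $n=\infty$ and $\eta\le1/2$, some $\Phi:\cN_\eta\to\cC_\infty$ satisfies $\|\Phi f-f\|\le A\eta$ on $\cN_\eta$ and $\Lip(\Phi)\le C_1\eta^{-1/4}\log(1/\eta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For both theorems, see Appendix~\ref{s:proofpos}.
\end{proof}

\section{Negative Results: One Linear Relation Destroys Stability}\label{s:neg}

\subsection{The Rates Cannot Be Improved}

\begin{theorem}[Dependent Underlyings]\label{thm:lower}
Let $W$ be linearly dependent and $A\ge1$. There is $C_2=C_2(W,A)$ with the following properties.
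\begin{enumerate}
\item[(i)] \textbf{Finitely many strikes:} for all large $n<\infty$, every $A$-accurate repair has
$\Lip(\Pi)\ge\sqrt n\,e^{-C_2\sqrt{\log n}}$.
\item[(ii)] \textbf{All strikes:} for $n=\infty$, no $A$-accurate repair is $\alpha$-H\"older with $\alpha\in(4/5,1]$.
\item[(iii)] \textbf{Known noise level:} for $n=\infty$ and all small $\eta$, every $\Phi:\cN_\eta\to\cC_\infty$ with $\|\Phi f-f\|\le A\eta$ on $\cN_\eta$ has
$\Lip(\Phi)\ge\eta^{-1/4}e^{-C_2\sqrt{\log(1/\eta)}}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
The full proof is in Appendix~\ref{s:proofneg}. Think of constituents $Y,Z$ and the index $I=Y+Z$.
\begin{enumerate}
\item[Step 1:] We choose discrete laws for $Y$ and $Z$. Changing only their coupling changes the index smile. We arrange that these changes include the equations of a fast Hadamard transform in $N$ variables. Behrend's construction fits everything into $N^{1+o(1)}$ strikes.
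\item[Step 2:] The input is a large random change of coupling, which is arbitrage-free, plus a small noise on the index smile. The constituents have far fewer atoms than the index, so their smiles cannot absorb the noise. An accurate repair must cancel it on the index smile.
\item[Step 3:] Telling the noise from the change of coupling amounts to evaluating a Hadamard transform, whose rows have $\ell^1$-norm $\sqrt N$. Gaussian integration by parts transfers this bound to non-linear maps.\qedhere
\end{enumerate}
\end{proof}

\subsection{No Certified Architecture Escapes}

The next statement assumes nothing about accuracy away from $\cC_n$. Its target operator is the identity on $\cC_n$, which an uncertified operator represents exactly with Lipschitz constant one.

\begin{corollary}[The Price of a Certificate]\label{cor:any}
Let $W$ be linearly dependent, $n\le\infty$ and $\varepsilon\ge0$. Let $\Phi:\cX_n\to\cC_n$ satisfy $\|\Phi C-C\|\le\varepsilon$ for all $C\in\cC_n$. If $\min\{n,1/\varepsilon\}$ exceeds a constant depending on $W$, then
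\[
\Lip(\Phi)\ge\min\{n,1/\varepsilon\}^{1/80}.
\]
In particular, $\cC_\infty$ is a Lipschitz retract of $\cX_\infty$ if and only if $W$ is linearly independent.
\end{corollary}
\begin{proof}
See Appendix~\ref{s:reduction}.
\end{proof}

\section{Conclusion}

For finitely many bounded underlyings and maturities, linear dependence alone decides how stably no-arbitrage can be imposed in the uniform norm. Without a linear relation, a Lipschitz nearest correction exists. With one, accurate corrections have critical exponent $4/5$, for every choice of weights and any number of assets.

The lower bounds are worst-case. The hard inputs lie near finitely supported models, and we make no claim about typical market data. The upper bounds say nothing about running time, and their constants depend on the number of maturities. We have not decided whether the exponent $4/5$ is attained, and the exponent $1/80$ is not optimized.

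\appendix

\section{Notation}

We write $a\lesssim b$ or $a=O(b)$ if $|a|$ is at most a constant times $b$. In Section~\ref{s:frame} and Appendix~\ref{s:proofpos}, constants may depend on $W,\mathcal T,B,A,\kappa$. In Appendix~\ref{s:proofneg} they depend only on $W$, unless a subscript says otherwise. The norms $\|\cdot\|_p$ are taken with respect to counting measure, $|x|$ is the Euclidean norm, $\delta_x$ is a Dirac mass, and $\KL$ is relative entropy. The \emph{call function} of a random variable $Y$ is $K\mapsto\E[(Y-K)^+]$.

\section{Proofs}\label{s:proofs}

\subsection{Proof of Positive Results}\label{s:proofpos}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
We claim that $C\in\cC_n$ if and only if $C$ is convex in $K$, non-decreasing in $T$, and satisfies $(1-K)^+\le C\le1-K/B$. Necessity is clear. Conversely, after linear interpolation each smile is the call function of a law on $[0,B]$ with mean one, and for fixed $w$ these laws increase in convex order. By Strassen's theorem~\cite{Strassen} they are the marginals of a martingale $S^w$. Take these martingales independent and put $X=\sum_w(S^w-1)w^*$, where $(w^*)$ is a family of vectors dual to $W$. This proves the claim.

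Define $\Pi_0f$ in three steps: clip $f$ to $[(1-K)^+,1-K/B]$, take the minimum over all maturities $T'\ge T$, and take the convex envelope in $K$. By the claim, $\Pi_0$ is a repair. It preserves order, and $\Pi_0(f+t)\le\Pi_0f+t$ for constants $t\ge0$. Hence it is $1$-Lipschitz.

The repair $\Pi f=\Pi_0(f+\dist(f))$ is $2$-Lipschitz. Let $t=\dist(f)$ and let $C$ be a nearest point to $f$. Since $f+t\ge C$, we have $\Pi f\ge C\ge f-t$. Since $f+t\ge(1-K)^+$, none of the three steps increases $f+t$, so $\Pi f\le f+t$.
\end{proof}

\begin{lemma}[One Noise Level]\label{lem:one}
On $\cN_\eta$ we have $\|\Phi_\eta f-f\|\le\dist(f)+13\kappa\eta$ and $\Lip(\Phi_\eta)\lesssim\sqrt\nu\log\nu$.
\end{lemma}

\begin{proof}
\emph{Accuracy.} Let $f\in\cN_\eta$, so that $\|f-z_0\|\le1+\eta\le r_0$. Suppose $\|f-z_l\|\le r=r_l$. Then $\mathcal G_r(z_l)$ contains a point within $\dist(f)+\kappa r$ of $f$. Compare the minimizer $p$ of~\eqref{eq:obj} with the Dirac mass at this point. The entropy term lies in $[-\kappa r,0]$, and $0\le\smax-\max\le\kappa r$. Therefore
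\[
\|f-\bar C_p\|\le\dist(f)+3\kappa r+2\kappa\eta\le\dist(f)+4\kappa r .
\]
By Hoeffding's inequality, $|z_{l+1}-\bar C_p|\le\kappa r$ at all points $u_i$, except with probability at most the left side of~\eqref{eq:q}. Call the exception a failure at level $l$. Without it, $\|f-z_{l+1}\|\le\dist(f)+6\kappa r_l$. This is at most $r_{l+1}$ if $l<l_*$, and it equals $\dist(f)+12\kappa\eta$ if $l=l_*$.

We always have $\|z_{l+1}-z_l\|\le3r_l$. So if the first failure is at level $l$, then $\|f-z_{l_*+1}\|\le7r_l$. Summing over $l$ with~\eqref{eq:q} gives
\begin{equation}\label{eq:moments}
\E\|f-z_{l_*+1}\|\le\dist(f)+13\kappa\eta,\qquad \E\|f-z_{l_*+1}\|^2\lesssim\eta^2 .
\end{equation}

\emph{Stability.} Let $f,f'\in\cN_\eta$ and $t=\|f-f'\|$. If $t>\eta$, accuracy gives $\|\Phi_\eta f-\Phi_\eta f'\|\le4t$. So assume $t\le\eta$. Fix $r$ and $z$. Let $p=p_r(f,z)$, $v=\mathcal Ef-\mathcal S\bar C_p$ and $\pi=\nabla\smax(v)$, and let primes refer to $f'$. The minimizer has positive entries, and the first-order condition says that $\frac{\kappa r}{C_0\nu}\log p_C-\langle\pi,\mathcal SC\rangle$ does not depend on $C$. Hence
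\[
\frac{\kappa r}{C_0\nu}\big(\KL(p\|p')+\KL(p'\|p)\big)
=\langle\pi-\pi',\mathcal Ef-\mathcal Ef'\rangle-\langle\pi-\pi',v-v'\rangle .
\]
The last inner product equals $s(\KL(\pi\|\pi')+\KL(\pi'\|\pi))$, which is at least $s\|\pi-\pi'\|_1^2$ by Pinsker's inequality. So the right side is at most $t\|\pi-\pi'\|_1-s\|\pi-\pi'\|_1^2\le t^2/(4s)$. Thus $\KL(p\|p')\lesssim\nu\log(2m)\,t^2/r^2$.

Let $\mathbb P,\mathbb P'$ be the laws of the whole sequence of draws for $f$ and $f'$. By the chain rule,
\[
\KL(\mathbb P\|\mathbb P')\lesssim\sum_lq_l\,\nu\log(2m)\,t^2/r_l^2\lesssim\nu(\log\nu)^2\,t^2/\eta^2 .
\]
Fix a contract $u$ and let $V=z_{l_*+1}(u)-f(u)$. By Cauchy--Schwarz and $\sum(\sqrt{\mathbb P}-\sqrt{\mathbb P'})^2\le\KL(\mathbb P\|\mathbb P')$,
\[
|\E V-\E'V|^2\le2\KL(\mathbb P\|\mathbb P')\,(\E V^2+\E'V^2).
\]
The last factor is $O(\eta^2)$ by~\eqref{eq:moments} and $t\le\eta$. This proves the lemma.
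\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\kappa=\min\{1/32,(A-1)/104\}$. Lemma~\ref{lem:one} gives (iii). An index $j$ contributes to~\eqref{eq:glue} only if $2\dist(f)<2^{-j}<8\dist(f)$. Hence $\Pi$ is $A$-accurate.

Let $t=\|f-f'\|$ and $\rho=\max\{\dist(f),\dist(f')\}$. Accuracy gives
\begin{equation}\label{eq:crude}
\|\Pi f-\Pi f'\|\le t+2A\rho .
\end{equation}
Suppose $\rho>2t$. Then both distances lie in $[\rho/2,\rho]$. Every $j$ that contributes for $f$ or $f'$ has $\rho<2^{-j}<8\rho$, so both points lie in $\cN_{2^{-j}}$. Write $\chi_j,\chi'_j$ for the two sets of weights, and note that $|\chi_j-\chi_j'|\lesssim t/\rho$. In
\[
\Pi f-\Pi f'=\sum_j\chi_j\,(\Phi_{2^{-j}}f-\Phi_{2^{-j}}f')+\sum_j(\chi_j-\chi_j')\,(\Phi_{2^{-j}}f'-f'),
\]
the second sum is $O(t)$. The first is $O(t\sqrt\nu\log\nu)$ with $\nu=2+\min\{n,\rho^{-1/2}\}$. Together with~\eqref{eq:crude} for $\rho\le2t$, this proves (i). For (ii), use~\eqref{eq:crude} if $\rho\le2t^{4/5}$, and the last bound otherwise.
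\end{proof}

\subsection{Proof of Negative Results}\label{s:proofneg}

\subsubsection{Reduction to One Estimate}\label{s:reduction}

For an integer $k$ and a real number $A\ge1$, put
\[
Q=4^k,\qquad N=Q^k,\qquad \ell=\lceil A^2Q^2\rceil .
\]

\begin{proposition}\label{prop:main}
Let $W$ be linearly dependent. There is $k_0=k_0(W)$ such that the following holds for all $k\ge k_0$ and $A\ge1$. Let $0<\eta\le N^{-2}\ell^{-16}$ and $\ell/(N\eta)\le n\le\infty$. Suppose that $\Phi:\cN_\eta\to\cC_n$ and $L\ge0$ satisfy
\[
\|\Phi f-f\|\le A\eta,\qquad\|\Phi f-\Phi f'\|\le L\|f-f'\|+\eta/\ell\qquad(f,f'\in\cN_\eta).
\]
Then $L+1\ge\sqrt N/\ell^3$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For fixed $A$, both $\ell$ and the ratio of consecutive values of $N$ are $e^{O_A(\sqrt{\log N})}$. For (i), take the largest $k$ with $N\ell^{17}\le n$, and $\eta=N^{-2}\ell^{-16}$. For (iii), take the largest $k$ with $N^2\ell^{16}\le1/\eta$.

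For (ii), take $\eta=N^{-2}\ell^{-16}$. We have $Mt^\alpha\le\delta+M^{1/\alpha}\delta^{1-1/\alpha}t$ for all $M,t,\delta>0$. With $\delta=\eta/\ell$, an $\alpha$-H\"older $A$-accurate repair thus satisfies the hypotheses with $L=N^{2(1/\alpha-1)+o(1)}$. Letting $k\to\infty$ gives $2(1/\alpha-1)\ge1/2$, that is, $\alpha\le4/5$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
Let $k$ be large with $N^5\le\min\{n,1/\varepsilon\}$. Take $A=N^{1/15}$ and $\eta=N^{-5}$. Then $\ell=N^{2/15+o(1)}$, so $\eta$ and $n$ are admissible in Proposition~\ref{prop:main}. If $L=\Lip(\Phi)\le A-2$, then $\|\Phi f-f\|\le\varepsilon+(L+1)\eta\le A\eta$ on $\cN_\eta$. The proposition gives $L+1\ge N^{1/10-o(1)}>A$, a contradiction. Hence $L>N^{1/15}-2$. Take $k$ maximal, so that $N=\min\{n,1/\varepsilon\}^{1/5-o(1)}$, or let $k\to\infty$ if the minimum is infinite. The last assertion follows by combining the case $\varepsilon=0$, $n=\infty$ with Theorem~\ref{thm:indep}.
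\end{proof}

It remains to prove Proposition~\ref{prop:main}. From now on $k$ is large, and $o(1)$ refers to $k\to\infty$, uniformly in $A$, $\eta$ and $n$.

\subsubsection{A Hadamard Transform Written in Butterflies}

\paragraph{The transform.}
Let $H$ be the $k$-th tensor power of the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. It is a symmetric $Q\times Q$ matrix of signs, with $H^2=Q\,\mathrm{Id}$ and all row sums equal to $\sqrt Q$. Each row has $p=(Q+\sqrt Q)/2$ positive entries and $p-\sqrt Q$ negative ones.

Let $\G=\{0,\dots,Q-1\}^k$, a grid of $N$ points. Let $H_t$ be the orthogonal map of $\R^\G$ that applies $H/\sqrt Q$ along coordinate number $t\bmod k$. These are commuting involutions. Put $U_0=\mathrm{Id}$ and $U_{t+1}=H_tU_t$. Then
\begin{equation}\label{eq:flat}
U_t=\mathbf H\,U_s\quad\text{whenever }|t-s|=k,
\end{equation}
where $\mathbf H=H_0\cdots H_{k-1}$ is orthogonal with entries $\pm N^{-1/2}$.

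A \emph{label} is a pair $(t,x)$ with $0\le t<2k$ and $x\in\G$. A \emph{codeword} is a function $\xi$ on labels with $\xi_t=U_t\xi_0$. Equivalently, for $t\le2k-2$ and $x\in\G$,
\begin{equation}\label{eq:word}
\sqrt Q\,\xi_{t+1}(x)+\sum_{x':\,H_t(x,x')<0}\xi_t(x')=\sum_{x':\,H_t(x,x')>0}\xi_t(x').
\end{equation}
Counting $\xi_{t+1}(x)$ with multiplicity $\sqrt Q$, each side has $p$ terms.

\paragraph{Blocks and cells.}
Put $P=4\ell^2$ and $J=6\ell$. For $x\in\G$ define
\[
\pos(x)=\sum_{j=0}^{k-1}x_j(2Q)^j+(2Q)^k|x|^2\le NQ^3,\qquad \sI_x=4PJ\pos(x)+[0,P].
\]
The interval $\sI_x$ is the \emph{block} of $x$. Starting at its left endpoint, we lay down consecutive \emph{cells} $[c,c+2]$, each identified with the integer $c$ and each carrying a label:
\begin{itemize}
\item $\ell^2$ \emph{bulk cells}, numbered $0,\dots,\ell^2-1$, all labelled $(0,x)$;
\item one \emph{relay cell} for each label $(t,x')$ such that $x'$ differs from $x$ in at most one coordinate; if $x'=x$, this is the \emph{home cell} of the label;
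\item for each $t\le2k-2$, a \emph{word} of $2p$ cells, labelled first by the $p$ terms on the left of~\eqref{eq:word} and then by the $p$ terms on the right.
\end{itemize}
A block has at most $6k^2Q\le\ell$ non-bulk cells, so the cells end before the block does. There are at most $2N\ell^2$ cells in all. For a codeword $\xi$, let $\xi_c$ be its value at the label of $c$.

Every cell other than a home cell has a \emph{parent} with the same label. The parent of a relay cell $(t,x')$ in block $x\neq x'$ is the relay cell in the neighbouring block of $\G$ one step closer to $x'$. The parent of a word cell, or of a bulk cell with number $i<\ell$, is the relay cell in the same block. The parent of bulk cell $i\ge\ell$ is bulk cell $i\bmod\ell$. Each cell reaches its home cell in at most $Q$ steps, and at most $\ell^2+kQ\ell\le2\ell^2$ cells share a label.

\paragraph{Moves and clusters.}
Let $\cV\subset\R^{\Cells}$ consist of the following \emph{moves}: the vector $e_c-e_{c'}$ for each cell $c$ with parent $c'$, and, for each word, the vector that is $-1$ on its first half, $1$ on its second half and $0$ elsewhere.

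A \emph{cluster} $\gamma$ is a product $\sY_\gamma\times\sZ_\gamma$ of sets of integers, with an \emph{owner} $o_\gamma\in\G$. The point $x$ owns the following clusters:
\begin{itemize}
\item[(a)] $\{0,1,2\}\times\{c,c'\}$, for each cell $c$ of $\sI_x$ with parent $c'$, except the bulk cells $i\ge\ell$;
\item[(b)] $\{0,1,\dots,2\ell\}\times\{c_0+2\ell j:0\le j<\ell\}$, where $c_0$ is the first bulk cell of $\sI_x$;
\item[(c)] $\{0,2p\}\times\{c,c+2p\}$ and $\{0,1\}\times\{c+2i:0\le i<2p\}$, for each word of $\sI_x$, where $c$ is its first cell.
\end{itemize}
Always $0\in\sY_\gamma\subset[0,P]$. For $z\in\sZ_\gamma$, the set $z+\sY_\gamma$ lies in one block $\sI_{x'}$ with $|x'-o_\gamma|\le1$. Each $x$ owns at most $3\ell$ clusters, and
\begin{equation}\label{eq:count}
\sum_{o_\gamma=x}\big(|\sY_\gamma|+|\sZ_\gamma|\big)\lesssim\ell,\qquad
\ell^2\le\sum_{o_\gamma=x}|\sY_\gamma|\,|\sZ_\gamma|\lesssim\ell^2 .
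\end{equation}

Let $\beta_m=\delta_{m-1}-2\delta_m+\delta_{m+1}$, so that $\int(i-K)^+\beta_m(di)=(1-|K-m|)^+$. For a codeword $\xi$, let $\varphi_\xi$ be the continuous function on each block that vanishes at the left endpoint, has slope $\xi_c$ on $[c+1,c+2]$ for each cell $c$, and has slope zero elsewhere.

\begin{lemma}[Moves and Tests]\label{lem:moves}
\leavevmode
\begin{enumerate}
\item[(i)] For each $v\in\cV$ there are signed measures $\pi_{v,\gamma}$ on the clusters, each with both marginals zero, whose images under $(y,z)\mapsto y+z$ sum to $\sum_cv_c\beta_{c+1}$. The measure $\sum_v|\pi_{v,\gamma}|$ gives mass $O(\ell)$ to each point.
\item[(ii)] For every codeword $\xi$, cluster $\gamma$ and $y\in\sY_\gamma$, the increment $\varphi_\xi(y+z)-\varphi_\xi(z)$ does not depend on $z\in\sZ_\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $v=e_c-e_{c'}$ with a cluster (a), use $\beta_1\otimes(\delta_c-\delta_{c'})$. For bulk cell number $\ell j+i$, with $0\le i<\ell$ and $j\ge1$, use $\beta_{2i+1}\otimes(\delta_{c_0+2\ell j}-\delta_{c_0})$ on (b). For a word, put $m_j=\min\{j,4p-j\}$ and use, on its two clusters,
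\[
(\delta_0-\delta_{2p})\otimes(\delta_c-\delta_{c+2p})
\qquad\text{and}\qquad
-\sum_{i=0}^{2p-2}m_{2i+2}\,(\delta_0-\delta_1)\otimes(\delta_{c+2i}-\delta_{c+2i+2}).
\]
Their images are $\sum_{j=1}^{4p-1}m_j\beta_{c+j}$ and $-\sum_im_{2i+2}(\beta_{c+2i+1}+\beta_{c+2i+2})$. The sum is $\sum_{i=0}^{2p-1}(m_{2i+1}-m_{2i+2})\beta_{c+2i+1}$, whose coefficients are $-1$ for $i<p$ and $1$ for $i\ge p$. A point of a cluster (b) is used by at most $2\ell$ moves, and every other cluster by one move. This gives the mass bound.

(ii) For (a) and (b), the cells involved have the same label. For the first cluster in (c), the claim is~\eqref{eq:word}. For the second, all increments vanish.
\end{proof}

\subsubsection{Placing the Clusters by Behrend's Construction}

We now shift each cluster along the anti-diagonal. This leaves $y+z$ unchanged within a cluster, but sends pairs taken from different clusters away from all blocks.

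Give the clusters owned by $x$ distinct types $j_\gamma\in\{0,\dots,J-1\}$, all with the parity of $\sum_jx_j$. Put
\[
D_\gamma=4P\big(J\pos(o_\gamma)+j_\gamma\big),\qquad
\sE_0=\bigcup_\gamma(\sY_\gamma-D_\gamma)\times(\sZ_\gamma+D_\gamma).
\]
All coordinates of $\sE_0$, and all blocks, lie in $[-\Lambda,\Lambda]$ for $\Lambda=N\ell^5$, since $Q^3\le\ell^{3/2}$.

\begin{lemma}[Separation]\label{lem:sep}
In each of the following three families, distinct sets are at least $3P$ apart: the blocks $\sI_x$; the sets $\sY_\gamma-D_\gamma$; the non-empty sets $(\sZ_\gamma\cap\sI_x)+D_\gamma$. If $y\in\sY_{\gamma'}-D_{\gamma'}$ and $z\in\sZ_\gamma+D_\gamma$ with $\gamma\ne\gamma'$, then $y+z$ is at least $2P$ away from every block.
\end{lemma}

\begin{proof}
Suppose that $|x-o_\gamma|\le1$ and
\begin{equation}\label{eq:behrend}
J\big(\pos(x)+\pos(o_\gamma)\big)+j_\gamma=J\big(\pos(x')+\pos(o_{\gamma'})\big)+j_{\gamma'} .
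\end{equation}
We claim that $\gamma=\gamma'$ and $x=x'$. Reduction modulo $J$ gives $j_\gamma=j_{\gamma'}$. There are no carries in the lowest $k$ digits in base $2Q$. Hence $x+o_\gamma=x'+o_{\gamma'}$ and $|x|^2+|o_\gamma|^2=|x'|^2+|o_{\gamma'}|^2$. By the parallelogram law, $|x'-o_{\gamma'}|=|x-o_\gamma|\le1$. An unordered pair of lattice points at distance at most one is determined by its sum. So $o_{\gamma'}$ equals $o_\gamma$ or is adjacent to it. The types have equal parity, which excludes adjacency. The claim follows.

In each of the three families, every set lies in an interval $4Pu+[0,P]$ with $u$ an integer. These integers are distinct; for the third family this is the claim. Finally, let $z\in\sI_x+D_\gamma$. Then $y+z\in4Pu+[0,2P]$ with $u=J(\pos(x)+\pos(o_\gamma)-\pos(o_{\gamma'}))+j_\gamma-j_{\gamma'}$. By the claim, $u\neq J\pos(x')$ for every $x'$.
\end{proof}

For $v\in\cV$, let $\pi_v$ be the signed measure on $\sE_0$ obtained by shifting each $\pi_{v,\gamma}$ by $(-D_\gamma,D_\gamma)$ and summing over $\gamma$.

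\subsubsection{Hiding the Moves from the Other Underlyings}

A minimal dependent subset of $W$ gives a relation $w_0=\sum_{i=1}^sa_iw_i$, with $w_1,\dots,w_s$ independent and all $a_i\ne0$. No two vectors are parallel, so $s\ge2$. Choose $b_1,b_2\in\R^d$ with $a_iw_i\cdot b_j=\mathbf 1_{i=j}$. Our models will live in the plane of vectors $yb_1+zb_2$. On this plane $w\in W$ acts as a form $\alpha_wy+\alpha'_wz$, and $w_0$ acts as $y+z$.

Call $w$ \emph{index-like} if $\alpha_w=\alpha_w'\ne0$. Call it \emph{extra} if $\alpha_w,\alpha'_w$ are non-zero and distinct. Every other $w$ sees at most one of $y$ and $z$. An extra smile could reveal the coupling, so we hide the moves from it by alternating translates, a standard device in tomography, cf.~\cite{Lorentz}.

The kernel of an extra $w$ is spanned by $(1,\lambda_w)$, with $\lambda_w\notin\{0,-1\}$. For a set $S$ of extra vectors, put $(y_S,z_S)=\sum_{w\in S}t_w(1,\lambda_w)$. We choose the real numbers $t_w$, depending only on $W$, so that
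\begin{equation}\label{eq:copies}
|y_S+z_{S'}-y_{S''}-z_{S''}|\ge10\qquad\text{unless }S=S'=S''.
\end{equation}
This is possible. If $w$ belongs to some but not all of the three sets, the coefficient of $t_w$ is $\pm1$, $\pm\lambda_w$ or $\pm(1+\lambda_w)$. So these finitely many linear forms in $(t_w)$ are non-zero, and a large multiple of a generic vector works. Define
\[
\omega=\sum_S(-1)^{|S|}\delta_{\Lambda(y_S,z_S)},\qquad
\sE=\bigcup_S\big(\sE_0+\Lambda(y_S,z_S)\big),\qquad
\sI=\bigcup_{S,x}\big(\sI_x+\Lambda(y_S+z_S)\big).
\]
The image of $\omega$ under every extra form is zero. Let $\sY$ and $\sZ$ be the coordinate projections of $\sE$. By~\eqref{eq:copies}, different copies are at least $7\Lambda$ apart in each of $\sY$, $\sZ$ and $\sI$. By~\eqref{eq:copies} and Lemma~\ref{lem:sep},
\begin{equation}\label{eq:sep}
(y,z)\in(\sY\times\sZ)\setminus\sE\quad\Longrightarrow\quad\dist(y+z,\sI)\ge2P .
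\end{equation}
By~\eqref{eq:count}, $|\sY|+|\sZ|\lesssim N\ell$ and $N\ell^2\le|\sE|\lesssim N\ell^2$.

\subsubsection{Rigidity of the Index Smile}

The sum in the next lemma has about $N\ell^2$ terms. No-arbitrage improves on the trivial bound by a factor $\ell$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $(Y,Z)$ take values in $\sE$, and let $I=Y+Z$. Let $\tilde Y,\tilde Z,\tilde I$ be integrable, with the same means as $Y,Z,I$, and with $\E|\tilde I-\tilde Y-\tilde Z|\le\varepsilon$. Suppose that their call functions are within $\varepsilon$ of those of $Y,Z,I$ on the convex hulls of $\sY,\sZ,\sI$, respectively. Put $\Delta(i)=\E(\tilde I-i)^+-\E(I-i)^+$. Then every codeword $\xi$ satisfies
\[
\Big|\sum_c\xi_c\big(\Delta(c+1)-\Delta(c+2)\big)\Big|\lesssim N\ell\,\varepsilon\,\|\xi\|_\infty .
\]
\end{lemma}

\begin{proof}
Assume $\|\xi\|_\infty=1$. Put $\varphi=\varphi_\xi$ on the blocks $\sI_x$. For $(y,z)\in\sY_\gamma\times\sZ_\gamma$ put
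\[
\psi_1(y-D_\gamma)=\varphi_\xi(y+z)-\varphi_\xi(z),\qquad\psi_2(z+D_\gamma)=\varphi_\xi(z).
\]
These are well defined by Lemmas~\ref{lem:moves}(ii) and~\ref{lem:sep}. Set all three functions to zero on the copies with $S\neq\emptyset$. Extend them from $\sI,\sY,\sZ$ to $\R$, linearly across gaps and constantly beyond the extreme points. They are bounded by $P$, and they are $1$-Lipschitz because the gaps in Lemma~\ref{lem:sep} are at least $3P$. On $\sE$ we have $\varphi(y+z)=\psi_1(y)+\psi_2(z)$.

For all real $y,z,i$ we claim that
\begin{equation}\label{eq:hedge}
|\varphi(i)-\psi_1(y)-\psi_2(z)|\le4\Sigma,\qquad
\Sigma=\dist(y,\sY)+\dist(z,\sZ)+\dist(i,\sI)+|i-y-z| .
\end{equation}
Let $y'\in\sY$ and $z'\in\sZ$ be nearest to $y$ and $z$. Replacing $(y,z,i)$ by $(y',z',y'+z')$ changes the left side by at most $2\Sigma$. The new value is zero if $(y',z')\in\sE$. Otherwise it is at most $3P$, and $2P\le\dist(y'+z',\sI)\le\Sigma$ by~\eqref{eq:sep}. This proves~\eqref{eq:hedge}.

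A continuous piecewise linear function is an affine function plus a combination of call payoffs, with the jumps of its slope as coefficients. The three distance functions in $\Sigma$, and also $\psi_1$ and $\psi_2$, have $O(N\ell)$ jumps of slope. Each jump has size at most $2$ and lies in the relevant convex hull. So the expectation of each of these five functions changes by $O(N\ell\varepsilon)$ when $Y,Z,I$ are replaced by $\tilde Y,\tilde Z,\tilde I$. The distance functions vanish at $Y,Z,I$. Taking expectations in~\eqref{eq:hedge} at $(\tilde Y,\tilde Z,\tilde I)$ therefore gives $\E\varphi(\tilde I)-\E\varphi(I)=O(N\ell\varepsilon)$.

Finally, $\varphi''$ equals $\sum_c\xi_c(\delta_{c+1}-\delta_{c+2})$ plus $O(N)$ bounded masses at endpoints of blocks. The latter contribute $O(N\varepsilon)$.
\end{proof}

\subsubsection{Lipschitz Functions Cannot Detect the Noise}

Let $(g(x))_{x\in\G}$ and $(g_v)_{v\in\cV}$ be independent standard Gaussians. Let $\xi$ be the random codeword $\xi_t=U_tg$; each of its entries is a standard Gaussian. Let $\mathbf 1_x\in\R^{\Cells}$ be the indicator of the bulk cells of $\sI_x$. For $\tau,\sigma>0$ put
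\begin{equation}\label{eq:theta}
\theta=\underbrace{\sigma\sum_{v\in\cV}g_v\,v}_{\text{change of coupling}}+\underbrace{\tau\sum_{x\in\G}g(x)\,\mathbf 1_x}_{\text{noise}} .
\end{equation}

\begin{lemma}[Decorrelation]\label{lem:gauss}
If $F:\R^{\Cells}\to[-\varepsilon,\varepsilon]$ is $L'$-Lipschitz for $\|\cdot\|_\infty$, then every label $(t,x)$ satisfies
\[
\big|\E[\xi_t(x)F(\theta)]\big|\le\tau\ell^2\Big(\frac{L'}{\sqrt N}+\frac{\ell^3\varepsilon}{\sigma}\Big).
\]
\end{lemma}

\begin{proof}
By mollification we may take $F$ smooth. Let $q=\E\nabla F(\theta)$, so that $\|q\|_1\le L'$. Put $b(x)=\ell^{-2}\langle q,\mathbf 1_x\rangle$. Gaussian integration by parts gives
\[
\E[g_vF(\theta)]=\sigma\langle q,v\rangle,\qquad\E[\xi_t(x)F(\theta)]=\tau\ell^2\,(U_tb)(x).
\]
By Bessel's inequality, $\zeta=(\sum_v\langle q,v\rangle^2)^{1/2}$ is at most $\varepsilon/\sigma$.

Let $q^s\in\R^\G$ list the entries of $q$ at the home cells of the labels $(s,\cdot)$. Let $r_c$ be $q_c$ minus the entry of $q$ at the home cell of $c$. Each $r_c$ is a sum of at most $Q$ terms $\langle q,v\rangle$, and each move occurs for at most $2\ell^2$ cells. Hence $\|r\|_2^2\le2Q\ell^2\zeta^2\le\ell^3\zeta^2$. In particular $\|b-q^0\|_2\le\ell^{3/2}\zeta$.

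For the move $v$ of the word $(s,x)$, the number $\langle q,v\rangle$ equals $\sqrt Q\,(H_sq^s-q^{s+1})(x)$ plus a signed sum of the at most $2Q$ entries of $r$ on that word. Words are disjoint, so
\[
\|H_sq^s-q^{s+1}\|_2\le Q^{-1/2}\big(\zeta+\sqrt{2Q}\,\|r\|_2\big)\le2\ell^{3/2}\zeta .
\]
The maps $H_s$ are orthogonal, so $\|U_sb-q^s\|_2\le4k\ell^{3/2}\zeta\le\ell^3\zeta$ for all $0\le s<2k$. Take the one such $s$ with $|t-s|=k$. By~\eqref{eq:flat},
\[
|(U_tb)(x)|\le|(\mathbf Hq^s)(x)|+\|U_sb-q^s\|_2\le N^{-1/2}\|q\|_1+\ell^3\zeta .\qedhere
\]
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:main}}

\paragraph{Step 1: The inputs.}
Put $h=1/(N\ell^6)$, so that $h\Lambda=1/\ell$ and $h\ge1/n$. Let $\mu_0$ be the uniform law on $\sE$, with mean $(\bar y,\bar z)$, and put
\[
\iota(y,z)=h\big((y-\bar y)b_1+(z-\bar z)b_2\big).
\]
For a finitely supported signed measure $\mu$ on $\R^2$, define $C^\mu(w,T,K)=\int(1+w\cdot\iota-K)^+d\mu$. If $\mu$ is a probability law on $\sE$ with mean $(\bar y,\bar z)$, then $C^\mu\in\cC_n$. Indeed, let $X$ jump to $\iota(Y,Z)$ at the first maturity and stay there; all underlyings are $1+O(1/\ell)$.

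For a cell $c$, let $T_c$ equal $C^{\omega*(\beta_{c+1}\otimes\delta_0)}$ on the index-like underlyings and zero on the others. On each smile, the $T_c$ consist of non-overlapping tents of height $O(h)$. For $\vartheta\in\R^{\Cells}$ put
\[
f_\vartheta=C^{\mu_0}+\sum_c\vartheta_cT_c .
\]
There is a constant $C_W\ge1$ with $\|f_\vartheta-f_{\vartheta'}\|\le C_Wh\|\vartheta-\vartheta'\|_\infty$. Every move satisfies
\begin{equation}\label{eq:signal}
C^{\omega*\pi_v}=\sum_cv_cT_c .
\end{equation}
For index-like $w$, this is Lemma~\ref{lem:moves}(i). For extra $w$, the left side vanishes by the choice of $\omega$. For all other $w$, it vanishes because $\pi_v$ has zero marginals.

Define $\theta$ by~\eqref{eq:theta}, with
\[
G=10\sqrt{\log(N\ell)},\qquad\bar\eta=\frac\eta h\le\frac1{N\ell^{10}},\qquad
\sigma=\frac1{N\ell^4},\qquad\tau=\frac{\bar\eta}{C_WG}.
\]
Since $A\le\sqrt\ell/Q$, we have $AG^2=o(\ell)$. Let $\Omega$ be the event that $\|\xi\|_\infty\le G$ and $|g_v|\le G$ for all $v$. A union bound shows that its complement has probability at most $\ell^{-4}$.

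On $\Omega$, the measure $\mu=\mu_0+\sigma\sum_vg_v\,\omega*\pi_v$ differs from $\mu_0$ at each point by $O(\sigma G\ell)=o(1/|\sE|)$. So it is a probability law on $\sE$ with the marginals of $\mu_0$, and $\mu\le2\mu_0$. By~\eqref{eq:signal}, $f_\theta$ is $C^\mu$ plus the noise term, and $\|f_\theta-C^\mu\|\le\eta$. Thus $f_\theta\in\cN_\eta$ and $\|\Phi f_\theta-C^\mu\|\le2A\eta$.

\paragraph{Step 2: The corrections.}
The index value $i$ corresponds to the strike $K_i=1+h(i-\bar y-\bar z)$ of $w_0$. Let $\Theta=\{\vartheta:f_\vartheta\in\cN_\eta\}$. For $\vartheta\in\Theta$, let $e_\vartheta$ be the smile of $\Phi f_\vartheta-f_\vartheta$ for $w_0$ at the first maturity, interpolated linearly if $n<\infty$. Put
\[
F^0_c(\vartheta)=\big(e_\vartheta(K_{c+1})-e_\vartheta(K_{c+2})\big)/h,\qquad L'=2C_W(L+1).
\]
By hypothesis, $|F_c^0|\le2A\bar\eta$ and $|F_c^0(\vartheta)-F_c^0(\vartheta')|\le L'\|\vartheta-\vartheta'\|_\infty+2\bar\eta/\ell$ on $\Theta$. Let $F_c$ be the function
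\[
\vartheta\mapsto\inf_{\vartheta'\in\Theta}\big(F_c^0(\vartheta')+L'\|\vartheta-\vartheta'\|_\infty\big),
\]
clipped to $[-2A\bar\eta,2A\bar\eta]$. It is $L'$-Lipschitz on all of $\R^{\Cells}$, and within $2\bar\eta/\ell$ of $F^0_c$ on $\Theta$.

\paragraph{Step 3: Strikes off the grid.}
Fix an outcome in $\Omega$. Let $(Y,Z)$ have law $\mu$. Let $\tilde X$ be the value at the first maturity of a model that generates $\Phi f_\theta$. For $w\in\{w_0,w_1,w_2\}$, consider the call functions of $1+w\cdot\iota(Y,Z)$ and $1+w\cdot\tilde X$. We claim that, when $n<\infty$, both are within $O(\eta/\ell)$ on $[1/2,3/2]$ of their linear interpolants from $\cK_n$.

By Lemma~\ref{lem:sep} and~\eqref{eq:count}, only $O(\ell^2)$ points of $\sE$ have $y$, or $z$, or $y+z$ in a given interval of length $O(1)$. For $y+z$, note that the neighbours of a block contribute to it only through $O(k\ell)$ clusters of type (a). Hence the slope of the first call function increases by $O(1/N)$ over any strike interval of length $6h$.

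The two call functions differ by at most $2A\eta$ on $\cK_n$. On each side of a given grid interval, take a secant between grid points, of length between $h$ and $2h$. By convexity, the slope of either function increases over the grid interval by $O(1/N+A\eta/h)=O(1/N)$. So the interpolation errors are $O(1/(Nn))=O(\eta/\ell)$, as claimed. The same bound holds for the noise term on $w_0$, whose slopes are at most $\bar\eta\le1/N$.

\paragraph{Step 4: Some correction is correlated with the noise.}
Put
\[
\tilde Y=\bar y+\frac{a_1w_1\cdot\tilde X}h,\qquad
\tilde Z=\bar z+\frac{a_2w_2\cdot\tilde X}h,\qquad
\tilde I=\bar y+\bar z+\frac{w_0\cdot\tilde X}h .
\]
These have the means of $Y$, $Z$ and $Y+Z$, and $\tilde I-\tilde Y-\tilde Z=\sum_{i\ge3}a_iw_i\cdot\tilde X/h$. For $i\ge3$, the array $C^\mu$ gives the call on $w_i$ with strike $1\in\cK_n$ the price zero. Hence $\E|w_i\cdot\tilde X|\le4A\eta$. The convex hulls of $\sY,\sZ,\sI$ correspond to strikes $1+O(1/\ell)$. By Step~3, and put--call parity if $a_1$ or $a_2$ is negative, Lemma~\ref{lem:rigid} applies with $\varepsilon=O(A\bar\eta)$.

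On $w_0$, the array $T_c$ equals $h$ at $K_{c+1}$ and $0$ at $K_{c+2}$, and all other $T_{c'}$ vanish at both strikes. By Steps~2 and~3,
\[
\Delta(c+1)-\Delta(c+2)=\tau\xi_c\,\mathbf 1_{\{c\text{ is a bulk cell}\}}+F_c(\theta)+O(\bar\eta/\ell).
\]
Lemma~\ref{lem:rigid} therefore gives, on $\Omega$,
\[
\Big|\tau\ell^2\|g\|_2^2+\sum_c\xi_cF_c(\theta)\Big|\lesssim N\ell\,A\bar\eta\,G
=C_W\frac{AG^2}{\ell}\,\tau\ell^2N=o(\tau\ell^2N).
\]
On the whole probability space, the left side has $L^2$-norm $O(N\ell^2(\tau+A\bar\eta))=O(\tau\ell^3N)$. By Cauchy--Schwarz, the complement of $\Omega$ contributes $O(\tau\ell N)$ to its expectation. Since $\E\|g\|_2^2=N$, we obtain
\[
\sum_c\E[\xi_cF_c(\theta)]=-(1+o(1))\,\tau\ell^2N .
\]
There are at most $2N\ell^2$ cells, so some cell has $|\E[\xi_cF_c(\theta)]|\ge\tau/4$.

\paragraph{Step 5: Conclusion.}
Apply Lemma~\ref{lem:gauss} to this $F_c$, with $\varepsilon=2A\bar\eta$. It gives
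\[
\frac14\le\frac{\ell^2L'}{\sqrt N}+\frac{2A\ell^5\bar\eta}{\sigma}\le\frac{\ell^2L'}{\sqrt N}+\frac{2A}{\ell}.
\]
The last term is $o(1)$. Hence $2C_W(L+1)\ge\sqrt N/(5\ell^2)$, and so $L+1\ge\sqrt N/\ell^3$ for large $k$.\qed

\end{document}
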